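# The Exact Worst Case in Restoring Rank and Consistency by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A_0x=b_0$ be a consistent system of $m$ equations in $n$ unknowns, with rank $k$ ($1\le k<m$), smallest nonzero singular value $\sigma$ and minimum length solution $x_0$. Let $(A,b)$ lie within Frobenius distance $\varepsilon<\sigma/2$ of $(A_0,b_0)$. Van der Sluis and Veltkamp considered the orthogonal projections of $(A,b)$ on $k$-dimensional subspaces which change $A$ by at most $\varepsilon$ in the Frobenius norm, and proved that the resulting minimum length solutions differ by $O(\varepsilon^2)$. We determine exactly how large the difference can be for given $\varepsilon$, $\sigma$ and $\|x_0\|$. For all such $m,n,k$ the answer is the same as for two equations in one unknown. It is asymptotic to $2(\varepsilon/\sigma)^2(1+\|x_0\|^2)^{1/2}$ as $\varepsilon\to0$. It never exceeds $8(\varepsilon/\sigma)^2(1+2\|x_0\|^2)^{1/2}$, whereas the original a priori bound has a double pole at $\varepsilon=\sigma/2$. For $\varepsilon>\sigma/2$ no bound in these quantities exists. If the errors are bounded only in the 2-norm, a singularity does occur at $\sigma/2$. For $2\le k\le\min(n-1,m-2)$ we find its order, as well as the best constant for $\varepsilon\to0$.

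---

## 1. INTRODUCTION

### 1.1. Solutions Obtained by Projection

Errors in the data usually destroy both the rank and the consistency of a linear system. Suppose that

$$(A,b)=(A_0,b_0)+(\delta A,\delta b),\qquad \operatorname{rank}(A_0)=k,\qquad b_0=A_0x_0,\qquad x_0=A_0^+b_0, \tag{1.1}$$

where the matrices are $m\times n$, real or complex, and only $(A,b)$ is known. A common remedy is to choose an orthogonal projector $E$ of rank $k$ and to form

$$(\tilde A,\tilde b):=E(A,b),\qquad \Delta\tilde A:=A-\tilde A,\qquad \tilde x:=\tilde A^+\tilde b. \tag{1.2}$$

If $\tilde A$ has rank $k$, then $\tilde Ax=\tilde b$ is consistent, and $\tilde x$ is the shortest vector with $E(Ax-b)=0$. We then call $\tilde x$ a *projected solution*. Primes will refer to a second projector $E'$ of rank $k$.

Ordinary least squares (for $k=n$), the truncated singular value decomposition and truncated $QR$ factorization with column pivoting [8] are all of this form. For small errors, so is the method that uses the nearest consistent pair of rank $k$, now called total least squares. One would like to know how much the choice of $E$ matters.

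Throughout we assume $1\le k\le n$ and $k<m$ (for $k=m$ there is only one projector), and we write

$$\sigma:=\|A_0^+\|^{-1},\qquad \xi:=\|x_0\|,\qquad e:=\varepsilon/\sigma ,$$

where $\varepsilon>0$ is the error level.

### 1.2. The Theorem of van der Sluis and Veltkamp

The main result of [12], its Theorem 4.11, says that the choice matters only in the second order. If

$$\|(\delta A\mid\delta b)\|_F\le\varepsilon,\qquad \|\Delta\tilde A\|_F\le\varepsilon,\qquad \|\Delta\tilde A'\|_F\le\varepsilon \tag{1.3}$$

and $e<\frac12$, then

$$\|\tilde x-\tilde x'\|\le 2\varepsilon^2\alpha^2\left(\sqrt{1+\xi^2}+\xi\right),\qquad \alpha:=\max(\|\tilde A^+\|,\|\tilde A'^+\|). \tag{1.4}$$

With the estimate $\alpha\le(\sigma-2\varepsilon)^{-1}$ given there, this becomes the *a priori* bound

$$\|\tilde x-\tilde x'\|\le \frac{2e^2}{(1-2e)^2}\left(\sqrt{1+\xi^2}+\xi\right). \tag{1.5}$$

### 1.3. Later Work

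Total and ordinary least squares solutions were compared by Golub and Van Loan [7] for full rank, and by Wei [14] for deficient rank. Stewart [11] explained their second order agreement through the near invariance of perturbed null vectors under column scaling. Paige and Strakoš [9] analysed the scaled problems which connect the two.

Closest to the present subject are the work of Fierro and Bunch [3], who bound the difference between solutions of general orthogonal projection methods by means of subspace angles, and that of Fierro and Hansen [4] and Foster [5], who compare solutions from rank-revealing factorizations with the truncated singular value solution.

These papers give estimates rather than extreme values. As far as we know, the largest value of $\|\tilde x-\tilde x'\|$ permitted by (1.3) has not been determined, nor has it been noticed that the pole in (1.5) is spurious.

### 1.4. The Purpose of This Paper

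We determine this largest value for all $m,n,k$, all $\xi$ and all $e<\frac12$. It is the maximum of an elementary function of three real variables, and it does not depend on $m$, $n$ or $k$ (cf. Theorem 5.3, which also allows three different tolerances in (1.3)). Hence no bound in terms of $\varepsilon$, $\sigma$, $\xi$ and the dimensions can be smaller. Bounds which use further information about a particular algorithm may of course be smaller for that algorithm.

In closed form we obtain, for $e<\frac12$,

$$\|\tilde x-\tilde x'\|\le\frac{2e^2}{(1-e)^2}\sqrt{1+\frac{\xi^2}{1-e}}. \tag{1.6}$$

This is asymptotically exact both for $e\to0$ and for $e\to\frac12$ (cf. Corollary 5.4). Thus the worst case remains bounded all the way up to $e=\frac12$. For every $e>\frac12$ it is infinite (cf. Remark 5.5).

We also show that in (1.4) itself the term $+\xi$ and the restriction $e<\frac12$ may both be deleted, as long as $\tilde A$ and $\tilde A'$ have rank $k$ (cf. Theorem 5.2).

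The main tool is a ball, computable from $(A,b)$ and the tolerance, which contains all projected solutions (cf. Theorem 4.2). In general its centre is not the truncated singular value solution, and this choice of centre is what makes an exact result possible when $k<n$.

Finally we weaken the Frobenius norms in (1.3) to 2-norms. For $e<\frac12$ we still obtain a bound smaller than (1.5). It behaves like $e^2\sqrt{4+5\xi^2}$ for $e\to0$ and like a multiple of $(1-2e)^{-1/2}$ for $e\to\frac12$. Neither feature can be improved if $2\le k\le\min(n-1,m-2)$ (cf. Theorem 6.2).

## 2. GEOMETRIC APPROACH FOR TWO EQUATIONS IN ONE UNKNOWN

For $m=2$, $n=k=1$, everything takes place in a plane. We put $A$ along the first axis, with length $\phi$. The error can be spent in three ways: on turning $A$ away from $A_0$, on shortening $A$, and on moving $b$ away from the line through $A$. We denote the three amounts by $p$, $\tau$ and $\beta$.

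**EXAMPLE 2.1.** Let $p,\tau,\beta\ge0$ with $p^2+\tau^2<\sigma^2$, and let $\phi:=\sqrt{\sigma^2-p^2}-\tau$. Take

$$A_0=\begin{pmatrix}\phi+\tau\\p\end{pmatrix},\qquad b_0=\xi A_0,\qquad A=\begin{pmatrix}\phi\\0\end{pmatrix},\qquad b=b_0+\begin{pmatrix}0\\\beta\end{pmatrix}.$$

Then $\|A_0\|=\sigma$, $x_0=\xi$ and $\|(\delta A\mid\delta b)\|_F^2=p^2+\tau^2+\beta^2$. Also $\phi>0$, and the triangle inequality gives

$$\phi\ge\sigma-\sqrt{p^2+\tau^2}. \tag{2.1}$$

Let $E$ and $E'$ project on $(\cos\theta,\sin\theta)^T$ and $(\cos\theta',-\sin\theta')^T$, with $0\le\theta,\theta'<\pi/2$. Then $\tilde x=(b_1+b_2\tan\theta)/\phi$ and $\tilde x'=(b_1-b_2\tan\theta')/\phi$, where $b_2=\xi p+\beta$. Hence

$$\|\Delta\tilde A\|_F=\phi\sin\theta,\qquad\|\Delta\tilde A'\|_F=\phi\sin\theta',\qquad \|\tilde x-\tilde x'\|=\frac{\xi p+\beta}{\phi}(\tan\theta+\tan\theta'). \tag{2.2}$$

The example extends to any admissible $m,n,k$. Form the direct sums of $A_0$ and $A$ with $\sigma I_{k-1}$, and of $E$ and $E'$ with $I_{k-1}$, and fill up with zeros. None of the quantities above is changed.

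One can see here why there is no pole. Take $\sigma=1$ and $\varepsilon=\frac12$. The tangents in (2.2) can be as large as a multiple of $(\phi-\frac12)^{-1/2}$. But a value of $\phi$ near $\frac12$ uses up almost all of the permitted error, and leaves only $O((\phi-\frac12)^{1/2})$ for $p$ and $\beta$. The two effects cancel.

For $k<n$ the null space of $\tilde A$ moves with $E$ as well, which gives a further contribution to $\tilde x-\tilde x'$. We shall prove that nothing worse than Example 2.1 can happen all the same.

## 3. NOTATION AND AUXILIARY PROPERTIES

### 3.1. Norms and Projectors

As in [12], $\|\cdot\|$ is the euclidean norm or the matrix 2-norm, and $\sigma_1(P)\ge\sigma_2(P)\ge\cdots$ are the singular values of $P$, continued by zeros. Inequalities between Hermitian matrices refer to the semidefinite order. For the matrix $A$ we abbreviate

$$\sigma_i:=\sigma_i(A),\qquad a:=\sigma_k,\qquad t^2:=\sum_{i>k}\sigma_i^2,\qquad f^2:=a^2+t^2\qquad(t,f\ge0).$$

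The first two of the following properties are classical (cf. [2], [8] and [10, Theorem 2.3]).

**PROPERTY 3.1.** If $\operatorname{rank}(Q)\le j$, then $\|A-Q\|_F^2\ge\sum_{i>j}\sigma_i^2$. Furthermore $a\ge\sigma-\|\delta A\|$.

**PROPERTY 3.2.** If $P$ and $\Pi$ are orthogonal projectors of equal rank, then $\|(I-P)\Pi\|=\|P(I-\Pi)\|$.

**PROPERTY 3.3.** If $\|\Delta\tilde A\|_F\le\eta<f$, then $\operatorname{rank}(\tilde A)=k$ and $\|\tilde A^+\|^2\le(f^2-\eta^2)^{-1}$.

*Proof.* For a unit vector $u\in\operatorname{span}(E)$, the projector $E-uu^H$ has rank $k-1$. Hence Property 3.1 gives

$$f^2\le\|(I-E+uu^H)A\|_F^2=\|\Delta\tilde A\|_F^2+\|\tilde A^Hu\|^2 .$$

Thus $\sigma_k(\tilde A)^2\ge f^2-\eta^2$. ■

### 3.2. Levelling the Large Singular Values

Assume $a>0$, and let $AA^H=\sum_{i=1}^m\sigma_i^2u_iu_i^H$ with orthonormal $u_i$. Define

$$R:=\sum_{i\le k}\frac a{\sigma_i}u_iu_i^H+\sum_{i>k}u_iu_i^H,\qquad B:=RA,\qquad N:=a^2I-BB^H .$$

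The next three properties are immediate from these definitions.

**PROPERTY 3.4.** $R$ is Hermitian and positive definite, $\|R\|\le1$, and $R$ is the identity on $\operatorname{span}(u_k,\dots,u_m)$.

**PROPERTY 3.5.** The singular values of $B$ are $a$ ($k$ times), $\sigma_{k+1},\sigma_{k+2},\dots$. We have $\|B\|_F^2=ka^2+t^2$ and $BB^H\le AA^H$.

**PROPERTY 3.6.** $N\ge0$ and $RNR=N$.

We define a vector $x_c$ and a seminorm $\omega$ on $\mathbb C^m$ by

$$x_c:=f^{-2}B^HRb,\qquad \omega(y)^2:=\|Ry\|^2-f^{-2}\|B^HRy\|^2=f^{-2}(Ry)^H(t^2I+N)Ry. \tag{3.1}$$

Note that $\omega(y)\le\|y\|$.

The transformation $R$ is known in statistics as the trim transform [1]. The vector $x_c$ is a filtered singular value solution with filter factors $\min(\sigma_i^2,a^2)/f^2$. Apart from the constant $a^2/f^2$, these are the factors of Fuhry and Reichel [6]. Both devices were introduced for other purposes.

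## 4. A BALL CONTAINING THE PROJECTED SOLUTIONS

In this section no pair $(A_0,b_0)$ is involved.

### 4.1. Equal Leading Singular Values

In the following lemma $B$ is any matrix with the stated singular values.

**LEMMA 4.1.** *Let $\sigma_1(B)=\dots=\sigma_k(B)=a>0$ and $\sigma_{k+1}(B)=s$, with $a^2+s^2\le1$. Let $\mathcal W$ be a $k$-dimensional subspace of $\mathbb C^m$ such that $\|w\|\le\lambda\|B^Hw\|$ for all $w\in\mathcal W$. For given $y$, let $x$ be the shortest vector with $Bx-y\perp\mathcal W$. Then*

$$\|x-B^Hy\|^2\le(\lambda^2-1)\left(\|y\|^2-\|B^Hy\|^2\right). \tag{4.1}$$

*Proof.* We have $\lambda\ge1/a\ge1$ and $M:=I-BB^H\ge0$. The space $\mathcal X:=B^H\mathcal W$ has dimension $k$ and contains $x$. Also $v\perp\mathcal X$ iff $Bv\perp\mathcal W$.

We first show that for every $v\perp\mathcal X$ there is a vector $g$ with

$$Mg=Bv,\qquad g^HMg\le(\lambda^2-1)\|v\|^2. \tag{4.2}$$

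If $s=0$, then $\mathcal X=\operatorname{span}(B^H)$, so that $Bv=0$ and we may take $g=0$.

Now let $s>0$. Then $a<1$, and we take $g:=M^{-1}Bv$. We may assume $\|v\|=1$, in which case

$$g^HMg=v^HB^H(I-BB^H)^{-1}Bv=v^H(I-B^HB)^{-1}v-1 .$$

Let $P$ be the orthogonal projector on the span of the first $k$ right singular vectors of $B$, let $\Pi$ be the one on $\mathcal X$, and put $\zeta:=\|(I-P)\Pi\|$. There is a $w_0\in\mathcal W$ with $\|B^Hw_0\|=1$ and $\|(I-P)B^Hw_0\|=\zeta$. Expanding $w_0$ in left singular vectors, we find

$$\lambda^2\ge\|w_0\|^2\ge\frac{1-\zeta^2}{a^2}+\frac{\zeta^2}{s^2}.$$

On the other hand $\|Pv\|\le\zeta$, by Property 3.2. Using $1-a^2\ge s^2$, $1-s^2\ge a^2$ and $s\le a$, we obtain

$$v^H(I-B^HB)^{-1}v\le\frac{\|Pv\|^2}{1-a^2}+\frac{1-\|Pv\|^2}{1-s^2}\le\frac{\|Pv\|^2}{s^2}+\frac{1-\|Pv\|^2}{a^2}\le\frac{\zeta^2}{s^2}+\frac{1-\zeta^2}{a^2}\le\lambda^2 .$$

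This proves (4.2).

Now decompose $z:=x-B^Hy$ as $z=B^Hw+v$, with $w\in\mathcal W$ and $v\perp\mathcal X$, and take $g$ as in (4.2). Since $w^HBx=w^Hy$ and $v^Hx=0$,

$$\|z\|^2=w^Hy-w^HBB^Hy-(Bv)^Hy=(w-g)^HMy .$$

Moreover $w^HMg=w^HBv=0$, and therefore

$$(w-g)^HM(w-g)=\|w\|^2-\|B^Hw\|^2+g^HMg\le(\lambda^2-1)\left(\|B^Hw\|^2+\|v\|^2\right)=(\lambda^2-1)\|z\|^2 .$$

The Cauchy–Schwarz inequality for the form $M$ gives $\|z\|^4\le(\lambda^2-1)\|z\|^2\,y^HMy$, which implies (4.1). ■

### 4.2. Arbitrary Matrices

We return to the notation of Sec. 3.

**THEOREM 4.2.** *Let $(A,b)$ be any pair, let $E$ be an orthogonal projector of rank $k$, and let $\|\Delta\tilde A\|_F\le\eta$.*

(a) *If $\operatorname{rank}(\tilde A)=k$, then*

$$\|\tilde x-x_c\|\le\frac{\eta\,\|\tilde A^+\|}{a}\,\omega(b). \tag{4.3}$$

(b) *If $\eta<f$, then $\operatorname{rank}(\tilde A)=k$ and*

$$\|\tilde x-x_c\|\le\frac{\eta}{f\sqrt{f^2-\eta^2}}\,\omega(b). \tag{4.4}$$

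*Proof.* In both cases $\tilde A$ has rank $k$ (cf. Property 3.3), and hence $a\ge\sigma_k(\tilde A)>0$. Put $\mathcal W:=R^{-1}\operatorname{span}(E)$. Then $E(Ax-b)=0$ iff $Bx-Rb\perp\mathcal W$.

From Properties 3.5 and 3.6 we have

$$0\le\operatorname{tr}(EN)=ka^2-\|EB\|_F^2=\|(I-E)B\|_F^2-t^2\le\eta^2-t^2 .$$

Let $w=R^{-1}u$ with $u\in\operatorname{span}(E)$. Then $B^Hw=A^Hu=\tilde A^Hu$, so that $\|u\|\le\|\tilde A^+\|\,\|B^Hw\|$. Using Property 3.6 again,

$$a^2\|w\|^2-\|B^Hw\|^2=w^HNw=u^HNu\le\operatorname{tr}(EN)\|u\|^2\le(\eta^2-t^2)\|\tilde A^+\|^2\|B^Hw\|^2 .$$

Thus $\|w\|\le\kappa\|B^Hw\|$ on $\mathcal W$, where

$$\kappa^2:=\frac{1+(\eta^2-t^2)\|\tilde A^+\|^2}{a^2}.$$

Since $a^2+\sigma_{k+1}^2\le f^2$, Lemma 4.1 applies to the matrix $B/f$ and the vector $y=Rb/f$, with $\lambda=f\kappa$. It yields

$$\|\tilde x-x_c\|^2\le(\kappa^2-f^{-2})\,\omega(b)^2. \tag{4.5}$$

For (a) we note that $1/f\le1/a\le\|\tilde A^+\|$, whence

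$$\kappa^2-f^{-2}=\frac{(\eta^2-t^2)\|\tilde A^+\|^2+t^2/f^2}{a^2}\le\frac{\eta^2\|\tilde A^+\|^2}{a^2}.$$

For (b), Property 3.3 and $f^2-t^2=a^2$ give $\kappa^2\le(f^2-\eta^2)^{-1}$. Inserting this in (4.5) gives (4.4). ■

**REMARK 4.3.** The bound (4.4) has an *a posteriori* character. If $x_k$ is the rank $k$ truncated singular value solution, then (3.1) gives

$$\omega(b)^2\le\|b-Ax_k\|^2+t^2\|x_k\|^2 .$$

If $\operatorname{rank}(A)=k$, then $x_c=A^+b$ and $\omega(b)=\|b-Ax_c\|$.

## 5. THE WORST CASE NEAR A CONSISTENT PAIR

### 5.1. Reduction to a Plane

We now assume (1.1). The radius in (4.4) is large when $\omega(b)$ is large and $f$ is small. The next lemma shows that these two effects compete for the available error in the same way as in Example 2.1. There $A$ was the point $(\phi,0)$; here the roles of $A$ and $A_0$ are taken over by the points $(f,0)$ and $(q,p)$.

**LEMMA 5.1.** *Let $\operatorname{rank}(A)\ge k$. Then there are numbers $p,q\ge0$, depending only on $A$ and $A_0$, such that*

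(a) $\omega(A_0x)\le p\|x\|$ *for all $x$;*

(b) $p^2+q^2\ge\sigma^2$;

(c) $p^2+(q-f)^2\le\|\delta A\|_F^2$.

*Proof.* Let $B_0:=RA_0$ have the singular value decomposition $B_0=\sum_{i=1}^k\mu_iy_iz_i^H$, with $\mu_1\ge\dots\ge\mu_k>0$, and put $c_i:=\|B^Hy_i\|\le a$. Define $p,q\ge0$ by

$$f^2p^2:=\mu_1^2(f^2-c_1^2)+\sum_{i=2}^k\mu_i^2(a^2-c_i^2),\qquad q:=\mu_1c_1/f .$$

Since $N\ge0$ and $y_i^HNy_i=a^2-c_i^2$, we have from (3.1)

$$f^2\omega(A_0x)^2=x^HB_0^H(t^2I+N)B_0x\le\left[t^2\mu_1^2+\operatorname{tr}(B_0^HNB_0)\right]\|x\|^2=f^2p^2\|x\|^2 .$$

This is (a).

The spaces $\operatorname{span}(A_0)$ and $\operatorname{span}(u_k,\dots,u_m)$ have dimensions $k$ and $m-k+1$, so they have a unit vector $u$ in common. By Property 3.4,

$$\mu_1\ge\|A_0^HRu\|=\|A_0^Hu\|\ge\sigma .$$

As $p^2+q^2\ge\mu_1^2$, we obtain (b).

Finally, $\|B\|_F^2=f^2+(k-1)a^2$ and $|y_i^HBz_i|\le c_i$. Hence

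$$\|\delta A\|_F^2\ge\|B-B_0\|_F^2\ge(f^2+\mu_1^2-2\mu_1c_1)+\sum_{i=2}^k(a^2+\mu_i^2-2\mu_ic_i).$$

The first term on the right equals $(q-f)^2+\mu_1^2(f^2-c_1^2)/f^2$. For the others we have

$$a^2+\mu_i^2-2\mu_ic_i=\left(a-\frac{\mu_ic_i}a\right)^2+\frac{\mu_i^2(a^2-c_i^2)}{a^2}\ge\frac{\mu_i^2(a^2-c_i^2)}{f^2}.$$

Adding these gives (c). ■

Since $b=A_0x_0+\delta b$ and $\omega$ is a seminorm, it follows that

$$\omega(b)\le\xi p+\|\delta b\|. \tag{5.1}$$

### 5.2. Best Possible Bounds

We begin with the improvement of (1.4).

**THEOREM 5.2.** *Let $\tilde A$ and $\tilde A'$ have rank $k$, and let (1.3) hold for some $\varepsilon>0$. Then*

$$\|\tilde x-\tilde x'\|\le2\varepsilon^2\alpha^2\sqrt{1+\xi^2}. \tag{5.2}$$

*Proof.* By Lemma 5.1(c) we have $p^2+\|\delta b\|^2\le\varepsilon^2$, so that (5.1) gives $\omega(b)\le\varepsilon\sqrt{1+\xi^2}$. Apply (4.3) to $\tilde x$ and to $\tilde x'$, and use $1/a\le\alpha$. ■

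For $\eta,\eta'\ge0$ with $\varepsilon+\max(\eta,\eta')<\sigma$ we define

$$\Phi(\varepsilon,\eta,\eta'):=\max\ \frac{\xi p+\beta}{\phi}\left(\frac{\eta}{\sqrt{\phi^2-\eta^2}}+\frac{\eta'}{\sqrt{\phi^2-\eta'^2}}\right), \tag{5.3}$$

where $\phi=\sqrt{\sigma^2-p^2}-\tau$ and the maximum is taken over

$$p,\tau,\beta\ge0,\qquad p^2+\tau^2+\beta^2\le\varepsilon^2. \tag{5.4}$$

By (2.1) we have $\phi\ge\sigma-\varepsilon>\max(\eta,\eta')$ on this compact set, so the maximum exists. Our main result is

**THEOREM 5.3.** *Let $\varepsilon+\max(\eta,\eta')<\sigma$, and let*

$$\|(\delta A\mid\delta b)\|_F\le\varepsilon,\qquad\|\Delta\tilde A\|_F\le\eta,\qquad\|\Delta\tilde A'\|_F\le\eta'. \tag{5.5}$$

*Then $\tilde A$ and $\tilde A'$ have rank $k$, and*

$$\|\tilde x-\tilde x'\|\le\Phi(\varepsilon,\eta,\eta'). \tag{5.6}$$

*For all $m,n,k$ with $1\le k\le n$ and $k<m$, all $\xi\ge0$, and all such $\sigma,\varepsilon,\eta,\eta'$, there are real data satisfying (5.5) for which (5.6) is an equality.*

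*Proof.* By Property 3.1 we have $f\ge a\ge\sigma-\varepsilon>\max(\eta,\eta')$. Hence Theorem 4.2(b) applies to both projectors.

Take $p,q$ from Lemma 5.1, and put $\tau:=|q-f|$ and $\beta:=\|\delta b\|$. Then (5.4) holds by part (c) of that lemma, and part (b) gives

$$f\ge q-\tau\ge\sqrt{\sigma^2-p^2}-\tau=\phi .$$

The factor of $\omega(b)$ in (4.4) is a nonincreasing function of $f$. Therefore (4.4) and (5.1) yield

$$\|\tilde x-x_c\|\le\frac{(\xi p+\beta)\,\eta}{\phi\sqrt{\phi^2-\eta^2}},\qquad\|\tilde x'-x_c\|\le\frac{(\xi p+\beta)\,\eta'}{\phi\sqrt{\phi^2-\eta'^2}}. \tag{5.7}$$

Adding these gives (5.6).

To obtain equality, take in Example 2.1 a maximizing triple $(p,\tau,\beta)$, with $\sin\theta=\eta/\phi$ and $\sin\theta'=\eta'/\phi$, and use (2.2). ■

### 5.3. A Closed Form

In the situation of (1.3) we write $\Phi:=\Phi(\varepsilon,\varepsilon,\varepsilon)$. This number depends only on $e$ and $\xi$.

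**COROLLARY 5.4.** *For $0<e<\frac12$ put*

$$\gamma:=\frac{1+\sqrt{1-4e^2}}2,\qquad\Psi:=\frac{2e^2}{\gamma(1-e)}\sqrt{1+\frac{\xi^2}{1-e}} .$$

*Then*

$$\tfrac58\Psi\le\Phi\le\Psi\le\frac{2e^2}{(1-e)^2}\sqrt{1+\frac{\xi^2}{1-e}}\le8e^2\sqrt{1+2\xi^2}. \tag{5.8}$$

*Moreover $\Phi/\Psi\to1$ for $e\to0$ and for $e\to\frac12$, uniformly in $\xi$. In particular*

$$\lim_{e\to0}\frac\Phi{e^2}=2\sqrt{1+\xi^2},\qquad\lim_{e\to1/2}\Phi=2\sqrt{1+2\xi^2}. \tag{5.9}$$

*Proof.* We may take $\sigma=1$, so that $\varepsilon=e$. We have $\gamma(1-\gamma)=e^2$ and $\gamma\ge1-e>\frac12$. This gives the last two inequalities in (5.8).

Let $(p,\tau,\beta)$ satisfy (5.4). Since $\sqrt{1-p^2}\le1-p^2/2$,

$$p^2+\tau^2=1+\phi^2-2\phi\sqrt{1-p^2}\ge(1-\phi)^2+\phi p^2 .$$

Hence, by the Cauchy–Schwarz inequality,

$$(\xi p+\beta)^2\le\left(1+\frac{\xi^2}\phi\right)(\phi p^2+\beta^2)\le\left(1+\frac{\xi^2}\phi\right)\left[e^2-(1-\phi)^2\right].$$

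From $\gamma(1-\gamma)=e^2$ one verifies the identity

$$e^2-(1-\phi)^2=\frac{e^2}{\gamma^2}(\phi^2-e^2)-\frac{(\phi-\gamma)^2}\gamma. \tag{5.10}$$

Thus the expression maximized in (5.3) is at most $2e^2(\gamma\phi)^{-1}\sqrt{1+\xi^2/\phi}$. As $\phi\ge1-e$, we get $\Phi\le\Psi$.

For the lower bound we choose a triple with $\phi=\gamma$. Put

$$d:=e^2-(1-\gamma)^2=(1-\gamma)(2\gamma-1)\le\tfrac18 .$$

Take $\rho,\beta\ge0$ with $\gamma\rho^2+\beta^2=d$ and $\xi\rho+\beta=\sqrt{d(1+\xi^2/\gamma)}$, and set

$$p:=\rho\sqrt{1-\rho^2/4},\qquad\tau:=1-\rho^2/2-\gamma .$$

We have $\rho^2/2\le d\le1-\gamma$. Hence $\tau\ge0$, $\sqrt{1-p^2}=1-\rho^2/2$ and $\phi=\gamma$. Also $p^2+\tau^2=(1-\gamma)^2+\gamma\rho^2$, so that (5.4) holds.

Now $p\ge\rho\sqrt{1-d/2}$, and (5.10) gives $d=e^2\gamma^{-2}(\gamma^2-e^2)$. Therefore

$$\Phi\ge\frac{2e^2}{\gamma^2}\sqrt{1+\frac{\xi^2}\gamma}\,\sqrt{1-\frac d2}\ge\left(\frac{1-e}\gamma\right)^{3/2}\sqrt{1-\frac d2}\;\Psi .$$

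The factor in front of $\Psi$ does not depend on $\xi$, and it tends to 1 at both ends of the interval. From $3\sqrt{1-4e^2}+8e\le5$ we have $(1-e)/\gamma\ge\frac34$. So the square of this factor is at least $\frac{27}{64}\cdot\frac{15}{16}>\frac{25}{64}$. ■

For instance, with $\xi=1$ and $e=0.4$ the bound (1.5) is about $19.3$, and $\Psi$ is about $1.09$. For $e=0.49$ these figures are about $2900$ and $2.70$.

Since $\alpha\to1/\sigma$ for $e\to0$, the first limit in (5.9) also shows that the factor $2\sqrt{1+\xi^2}$ in (5.2) cannot be lowered for any $\xi$.

**REMARK 5.5.** For $e>\frac12$ the difference is unbounded. In Example 2.1 take $p=0$, $\tau=\phi=\sigma/2$ and $\beta^2=\varepsilon^2-\sigma^2/4$. Then (1.3) holds, and both projected matrices have rank $k$, for all $\theta,\theta'<\pi/2$. The difference (2.2) tends to infinity as $\theta\to\pi/2$.

**REMARK 5.6.** Let (1.3) hold with $e<\frac12$. By (5.7), every projected solution concerned lies within $\frac12\Phi$ of $x_c$. In the extremal example no vector at all is closer than $\frac12\Phi$ to both $\tilde x$ and $\tilde x'$. In this worst-case sense $x_c$ is an optimal centre.

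**REMARK 5.7.** Under the same assumptions, a rank $k$ pair nearest to $(A,b)$ is consistent, is obtained by orthogonal projection, and changes $A$ by at most $\varepsilon$ in the Frobenius norm [12, Theorem 5.4 and Lemma 5.8]. Hence its minimum length solution $\hat x$ satisfies $\|\hat x-\tilde x\|\le\Phi$, which sharpens Theorem 5.9 of [12]. For this special comparison we do not claim that $\Phi$ is attained. By Remark 5.6 it is too large by a factor of at most 2.

**REMARK 5.8.** Theorems 5.2 and 5.3 hold for several right hand sides, with $\xi:=\|A_0^+b_0\|_F$ and with $\tilde x-\tilde x'$ measured in the Frobenius norm. Indeed, $p$ and $q$ are the same for all columns. So (5.1) and Minkowski's inequality bound the root of the sum of squares of the $\omega(b_j)$ by $\xi p+\|\delta b\|_F$, and the proofs go through with $\beta=\|\delta b\|_F$.

## 6. ERRORS BOUNDED IN THE 2-NORM

We now replace (1.3) by the weaker assumption

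$$\|(\delta A\mid\delta b)\|\le\varepsilon,\qquad\|\Delta\tilde A\|\le\varepsilon,\qquad\|\Delta\tilde A'\|\le\varepsilon. \tag{6.1}$$

Errors in orthogonal directions then no longer compete with each other. The cancellation seen in Sec. 2 is lost, as the following example shows.

**EXAMPLE 6.1.** Let $\sigma=1$, $\varepsilon=e<\frac12$, $\beta:=e/\sqrt{1+\xi^2}$, and

$$A_0=\begin{pmatrix}1&0&0\\0&1&0\\\xi\beta&0&0\\0&0&0\end{pmatrix},\quad x_0=\begin{pmatrix}\xi\\0\\0\end{pmatrix},\quad A=\begin{pmatrix}1&0&0\\0&1-e&0\\0&0&0\\0&0&e/\sqrt2\end{pmatrix},\quad\delta b=\begin{pmatrix}0\\0\\\beta\\0\end{pmatrix}.$$

The nonzero rows of $(\delta A\mid\delta b)$ are orthogonal and have length at most $e$. We have $b=(\xi,0,e\sqrt{1+\xi^2},0)^T$.

Let $E$ (upper signs) and $E'$ (lower signs) project on the span of $(\cos\vartheta,0,0,\pm\sin\vartheta)^T$ and $(0,\cos\theta,\pm\sin\theta,0)^T$, where the angles are acute and

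$$\tan^2\vartheta=\frac{e^2}{2(1-e^2)},\qquad\sin\theta=\frac e{1-e}.$$

Each of $\Delta\tilde A$ and $\Delta\tilde A'$ splits into two blocks of norm $e$, so (6.1) holds. The projected systems are

$$x_1\pm\nu x_3=\xi,\qquad(1-e)x_2=\pm e\sqrt{1+\xi^2}\,\tan\theta,\qquad\text{with }\ \nu:=\frac{e^2}{2\sqrt{1-e^2}} .$$

Hence

$$\|\tilde x-\tilde x'\|^2=\frac{4e^4(1+\xi^2)}{(1-e)^2(1-2e)}+\frac{4\nu^2\xi^2}{(1+\nu^2)^2}. \tag{6.2}$$

By scaling, and by bordering as in Example 2.1, this extends to every $\sigma$ and to all $m,n,k$ with $2\le k\le\min(n-1,m-2)$.

**THEOREM 6.2.** *Let (6.1) hold with $e<\frac12$. Then $\tilde A$ and $\tilde A'$ have rank $k$, and*

$$\|\tilde x-\tilde x'\|\le\frac{e^2\sqrt{4+5\xi^2}}{(1-e)^{3/2}(1-2e)^{1/2}}. \tag{6.3}$$

*If $2\le k\le\min(n-1,m-2)$, then for all $\sigma$, $\xi$ and $e<\frac12$ there are data for which the left hand side is at least $\frac58$ of the right hand side. For these data the ratio of the two sides tends to 1 as $e\to0$.*

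*Proof.* After unitary changes of basis we have $A=\operatorname{diag}(\Sigma_1,\Sigma_2)$, with $\Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and $\Sigma_2$ of order $(m-k)\times(n-k)$. We partition vectors accordingly. Note that $a\ge\sigma-\varepsilon>\varepsilon$.

We first describe $\ker(E)$ as a graph; for a parametrization of all 2-norm approximants of given rank cf. van der Veen [13]. Every $w\in\ker(E)$ satisfies $\|A^Hw\|\le\varepsilon\|w\|$, so $w_2=0$ implies $w=0$. As $\ker(E)$ has dimension $m-k$, there is a matrix $K$ such that $\ker(E)$ consists of the vectors $(-Kz,z)$, $z\in\mathbb C^{m-k}$. For these,

$$\|\Sigma_1Kz\|^2+\|\Sigma_2^Hz\|^2\le\varepsilon^2\left(\|Kz\|^2+\|z\|^2\right).$$

It follows that $\varepsilon^2I-\Sigma_2\Sigma_2^H$ is positive semidefinite. With $T$ its square root, we get $(a^2-\varepsilon^2)\|Kz\|^2\le\|Tz\|^2$. Thus $L:=\Sigma_1^{-1}K$ satisfies

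$$\|Lz\|\le\ell\,\|Tz\|,\qquad\ell:=\frac1{a\sqrt{a^2-\varepsilon^2}} .$$

We also have $\|T\|\le\varepsilon$ and $\|T\Sigma_2\|\le\max_{0\le s\le\varepsilon}s\sqrt{\varepsilon^2-s^2}=\varepsilon^2/2$.

Put $y:=\Sigma_1^{-1}b_1$, $x_k:=(y,0)$ and $C:=(I\mid L\Sigma_2)$. The equation $E(Ax-b)=0$ is equivalent to $Cx=Cx_k+Lb_2$. In particular $\tilde A$ has rank $k$, and, as in [12, Lemma 4.5],

$$\tilde x-x_k=C^+Lb_2-(I-C^+C)x_k .$$

The two terms on the right are orthogonal. We have $\|C^+\|\le1$. Since $C^+C$ is the orthogonal projector on $\operatorname{span}(C^H)$, we also have

$$\|(I-C^+C)x_k\|\le\|x_k-C^Hy\|=\|(L\Sigma_2)^Hy\|\le\tfrac12\ell\varepsilon^2\|y\| .$$

Consequently

$$\|\tilde x-x_k\|^2\le\ell^2S,\qquad S:=\|Tb_2\|^2+\tfrac14\varepsilon^4\|y\|^2. \tag{6.4}$$

To estimate $S$, write $b=Ax_0+r_0$, where $r_0=\delta b-\delta Ax_0$ has length $\rho\le\varepsilon\sqrt{1+\xi^2}$. Let $\xi_1,\xi_2$ be the lengths of the two parts of $x_0$, and $\rho_1,\rho_2$ those of $r_0$. Then

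$$\|Tb_2\|\le\varepsilon\rho_2+\tfrac12\varepsilon^2\xi_2,\qquad\|y\|\le\xi_1+\rho_1/a .$$

Let $P$ be the projector on the first $k$ coordinates of $\mathbb C^n$, and let $\Pi:=A_0^+A_0$. We have

$$a\|P(I-\Pi)\|\le\|A(I-\Pi)\|=\|\delta A(I-\Pi)\|\le\varepsilon .$$

As $x_0=\Pi x_0$, Property 3.2 gives $\xi_2\le\varepsilon\xi/a$. Using this, together with $\xi_1\le\xi$, $\varepsilon<a$ and $\rho_2+\frac12\rho_1\le\frac12\sqrt5\,\rho$, we find

$$\begin{aligned}S&\le\varepsilon^2\rho^2+\tfrac14\varepsilon^4\xi^2+\frac{\varepsilon^4\xi}a\left(\rho_2+\tfrac12\rho_1\right)\\&\le\varepsilon^4\left[1+\tfrac54\xi^2+\frac\varepsilon a\cdot\tfrac12\sqrt5\,\xi\sqrt{1+\xi^2}\right]\le\varepsilon^4\left(1+\tfrac54\xi^2\right)\left(1+\frac\varepsilon a\right).\end{aligned}$$

Hence (6.4) becomes

$$\|\tilde x-x_k\|^2\le\frac{\varepsilon^4(4+5\xi^2)}{4a^3(a-\varepsilon)}.$$

The same holds for $\tilde x'$, and (6.3) follows from $a\ge\sigma-\varepsilon$.

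For the last two assertions we use Example 6.1. The first term of (6.2), divided by the square of the bound in (6.3), is

$$(1-e)\,\frac{4+4\xi^2}{4+5\xi^2}\ge\frac25>\left(\frac58\right)^2 .$$

For $e\to0$ the whole of (6.2) is asymptotic to $e^4(4+5\xi^2)$. ■

**REMARK 6.3.** Since $\sqrt{4+5\xi^2}\le2\sqrt{1+\xi^2}+2\xi$ and $1-e>1-2e$, the bound (6.3) is smaller than (1.5), although its hypotheses are weaker. Unlike Theorem 5.3, it is not claimed to be exact for fixed $e>0$. We have not determined the exact worst case in the 2-norm.
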